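# DETECTABILITY OF DIGITAL CONVEX SETS: THE THRESHOLD WITHIN A FACTOR $\sqrt{3/2}$ IN EVERY DIMENSION, AND EXACTLY UP TO DIMENSION FOUR

Claude

*Autonomous unpublished manuscript*

*Abstract:* An unknown digital convex set raises the mean of a $d$-dimensional Gaussian white-noise image of side $n$ by a constant on its pixels. We ask how large the Euclidean norm $\sqrt{2c\log n}$ of this signal must be for detection, when $d$ is fixed and $n\to\infty$. There are two main results. (1) In every dimension, detection is impossible for $c<\lfloor 2^{d+2}/3\rfloor-1$ and possible for $c>2^{d+1}-d-2$. (2) The first bound is exact for $d\le4$, where its values are $1,4,9,20$. For objects with at least $n^\beta$ pixels, we find the threshold within a factor $\sqrt2$ in all cases, and exactly if $d\le4$ or $\beta\ge d-3$.

The lower bound comes from convex sets built out of independent layers. The upper bound comes from a multiscale approximation of all digital convex sets by polynomially many windows, whose number is controlled by residues modulo 2.

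*Key words and phrases:* Convex sets, detectability, geometry of numbers, lattice polytopes, scan statistic.

## 1. Introduction

The detectability problem asks how faint an object can be before no method can distinguish it from noise. Arias-Castro, Donoho and Huo (2005) solved it for several classes of shapes, and Huo and Ni (2009) took up the class of all convex sets in a planar digital image. They showed that this class has superpolynomial size, so that counting its members does not give the threshold. We study their problem in every dimension, which covers volumes ($d=3$) and volumes observed over time ($d=4$).

An example shows what changes with the dimension. In the first two coordinates of a four-dimensional image, choose a lattice parallelogram of area one. Over each of its four vertices, choose another such parallelogram in the last two coordinates. The resulting 16 pixels always form a digital convex set. Each of the five choices can be made in about $n^4$ ways, so there are about $n^{20}$ objects. A count of convex bodies of bounded volume, which ignores the lattice, gives only $n^{16}$ essentially different ones. The construction can be iterated, and it works for large objects too. The main difficulty is to show that no other construction is much worse.

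Write the norm of the signal as $\sqrt{2c\log n}$, and suppose that the object has at least $n^\beta$ pixels, where $0\le\beta<d$. For fixed $d$ and $n\to\infty$ we prove the following.

- With no size restriction ($\beta=0$), the transition from undetectable to detectable lies between $c=\lfloor2^{d+2}/3\rfloor-1$ and $c=2^{d+1}-d-2$. The threshold therefore has order $2^{d/2}\sqrt{\log n}$. For general $\beta$, our two bounds on $c$ differ by a factor of at most 2.
- The lower bound is exact if $d\le4$ or $\beta\ge d-3$. For $d\le3$ it equals $d(d-\beta)$, the value suggested by counting convex bodies. For $d\ge4$ that value is correct if and only if $\beta\ge d-2-1/(d-2)$.

We do not determine the exact constant when $d\ge5$ and $\beta<d-3$.

Section 2 states the results and proves the lower bound. Section 3 gives the multiscale approximation, and Section 4 derives the exact constants. Section 5 discusses related works and applications, and Section 6 concludes. The proof of the approximation theorem is in Appendix A.

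## 2. Formulation and a Lower Bound via Likelihood Ratios

### 2.1. Statistical model and main results

**Definition 1.** (convex set) A finite nonempty set $\Omega\subset\mathbb Z^d$ is *digitally convex* if it contains every lattice point of its convex hull.

For $d=2$ this is the definition of Huo and Ni (2009), except that they exclude degenerate hulls. Our theorems hold under either convention, because the lower bound uses only full-dimensional sets.

Let $V_n=\{0,\dots,n-1\}^d$, and let $Z(p)$, $p\in V_n$, be independent $N(0,1)$ variables. We test
$$H_0: X(p)=Z(p)\qquad\text{against}\qquad H_a(\Omega): X(p)=Z(p)+\theta|\Omega|^{-1/2}1_{\{p\in\Omega\}},$$
where $\Omega\subset V_n$ is digitally convex and $|\Omega|\ge n^\beta$. The *minimax risk* is the smallest possible sum of the type-I error probability and the worst type-II error probability.

Put $e_0=0$, $e_1=1$ and $e_{r+2}=e_r+2^{r+2}$, so that $e_r=\lfloor2^{r+2}/3\rfloor-1$. With $j$ ranging over integers, define
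$$c_d(\beta)=\max_{\beta<j\le d}\big\{e_{d-j}+2^{d-j}j(j-\beta)\big\},\qquad \bar c_d(\beta)=\int_\beta^d\lceil t\rceil\,2^{d-\lceil t\rceil}\,dt. \tag{2.1}$$

**Theorem 2.** *Fix $d\ge1$, $0\le\beta<d$ and $c>0$. Let $\theta=\sqrt{2c\log n}$ and $n\to\infty$.*

(i) *If $c<c_d(\beta)$, the minimax risk tends to 1.*

(ii) *If $c>\bar c_d(\beta)$, the minimax risk tends to 0.*

(iii) *We have $\bar c_d(\beta)\le2c_d(\beta)$. Moreover $c_d(0)=e_d$ and $\bar c_d(0)=2^{d+1}-d-2\le\frac32e_d$.*

**Theorem 3.** *In the same setting, suppose that $d\le4$ or $\beta\ge d-3$. Then the minimax risk tends to 0 for every $c>c_d(\beta)$.*

Part (iii) of Theorem 2 is arithmetic. We have $e_r=\frac432^r-\frac43$ for even $r$ and $e_r=\frac432^r-\frac53$ for odd $r$. Let $b=\lfloor\beta\rfloor$ and $x=\beta-b$. If $b=d-1$, the two quantities in (2.1) coincide. Otherwise
$$\bar c_d(\beta)=2^{d-b-1}\{(b+2)(2-x)+x\}-d-2,$$
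while the term $j=b+2$ of $c_d(\beta)$ is at least $2^{d-b-2}\{(b+2)(2-x)+\frac43\}-\frac53$. This gives the factor 2. For $\beta=0$, use $j^2\le e_j$ and $e_r+2^re_j\le e_{r+j}$, both of which are equalities for $j=2$.

### 2.2. Lattice width

The letter $C$ denotes constants that do not depend on $n$ or on the size of the object. In this subsection they depend only on $d$.

A *lattice flat* $A$ is an affine subspace spanned by points of $\mathbb Z^d$. Its *lattice* consists of the differences of its lattice points. Volume in $A$ is normalized so that these points have density one.

For a compact convex $B\subset A$ and a linear functional $u$, let $w(u,B)$ be the length of $u(B)$. The *lattice width* $\operatorname{lw}(B)$ is the infimum of $w(u,B)$ over integer functionals that are nonconstant on $A$. It is infinite if $A$ is a point. We measure the size of $B$ by
$$\sigma(B)=|(B-B)\cap\mathbb Z^d|,$$
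which is monotone under inclusion.

Khinchine's flatness theorem (see Kannan and Lovász (1988)) gives a number $f=f(d)$ such that $B$ contains a lattice point whenever $\operatorname{lw}(B)\ge f$. We call $B$ *wide* if $\operatorname{lw}(B)\ge W_0:=3f$.

For $0<\delta<1$, a *$\delta$-cut* of $B$ is a set $B\cap u^{-1}(I)$, where $I\subset u(B)$ is a closed interval of length $\delta w(u,B)>0$. An *$r$-net* for a class of finite sets is a family $\mathcal N$ such that each member $\Omega$ of the class satisfies $|\Omega\triangle S|\le r$ for some $S\in\mathcal N$.

**Lemma 4.** *Let $\dim A=j\ge1$, and in* (ii) *and* (iii) *let $B$ have positive volume.*

(i) *If $B$ is wide, its lattice points span $A$, and $|B\cap\mathbb Z^d|\asymp\sigma(B)\asymp\operatorname{vol}(B)$.*

(ii) *A $\delta$-cut has volume at most $d\delta\operatorname{vol}(B)$ and contains a translate of $\delta B$.*

(iii) *Let $R\ge2$. Then $CR^j$ translates of $(B-B)/R$ cover $B$. There is also a list of at most $CR^{j-1}$ functionals, nonconstant on $A$, with the following property. If a nonempty compact convex $K\subset B$ has $w(u,K)>Cw(u,B)/R$ for every listed $u$, then $\operatorname{lw}(K)\ge\operatorname{lw}(B)/R$ and $\operatorname{vol}(K)\ge\operatorname{vol}(B)/(CR^j)$.*

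(iv) *If $\operatorname{lw}(B)\ge W\ge W_0$, the sets $K\cap\mathbb Z^d$, with $K\subset B$ convex, have a $C\sigma(B)/W$-net. It consists of subsets of $B\cap\mathbb Z^d$, and its cardinality is bounded in terms of $d$ and $W$.*

**Proof.** (i) Take a lattice point of $A$ as the origin. Every translate of $B/2$ in $A$ contains a lattice point, so $-B/2$ contains a fundamental domain $F$. Hence $B/2\subset(B\cap\mathbb Z^d)+F$ and $(B\cap\mathbb Z^d)-F\subset\frac32B$. This compares the count with the volume. The same applies to $B-B$, whose volume is comparable to that of $B$. Finally, any hyperplane of $A$ misses some translate of $B/3$ inside $B$, and that translate contains a lattice point.

(ii) Over any section by a level set of $u$, the set $B$ contains two pyramids of total height $w(u,B)$. This bounds the sections and gives the volume estimate. The cut contains $(1-\delta)x+\delta B$ for a suitable $x\in B$.

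(iii) By John's theorem, we may choose coordinates in which $B$ lies between the centered balls of radii 1 and $j$. The covering statement follows. For the list, take a $(1/R)$-dense set of unit vectors. If every listed $u$ satisfies the stated inequality with $C$ large, then $w(u,K)\ge w(u,B)/R$ for all $u$. This means that $K-K\supset(B-B)/R$.

(iv) In the same coordinates, the lattice has a fundamental domain inside the ball of radius $C/W$. Fix a grid of mesh $1/W$, and approximate $K\cap\mathbb Z^d$ by the lattice points of $B$ in the cells that meet $K$. The fundamental domains at the extra points lie within $C/W$ of the boundary of $K$ in $A$. That neighborhood has volume at most $(C/W)\operatorname{vol}(B)$. ∎

### 2.3. Layered objects and the impossibility of detection

A random subset $\Omega'$ of the image, of nonrandom size $k$, is *$c$-spread* if
$$E\,n^{c|\Omega\cap\Omega'|/k}\le n^{o(1)}$$
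uniformly over its possible values $\Omega$.

A *block of side $\ell$* in dimension $j$ is a set $a+g\{0,\dots,\ell-1\}^j$. Here $a$ is uniform on the lattice points of $[n/3,2n/3)^j$. Independently, $g$ is uniform among the matrices of $SL_j(\mathbb Z)$ whose entries are at most $T=n/(3j\ell)$ in absolute value. The number of these matrices has order $T^{j^2-j}$ (Duke, Rudnick and Sarnak (1993)).

**Lemma 5.** *Let $0<\gamma<j\le d$ and $\ell=\lceil n^{\gamma/j}\rceil$. There is a random full-dimensional digitally convex subset of $V_n$ that is a disjoint union of $2^{d-j}$ blocks of dimension $j$ and side $\ell$, and is $\{e_{d-j}+2^{d-j}j(j-\gamma)\}$-spread.*

**Proof.** Suppose that two blocks, with parameters $(a,g)$ and $(a',g')$, share at least $\epsilon\ell^j$ points. In each axis direction of the first block, some line then contains $\epsilon\ell$ common points. For large $n$, the entries of $g'^{-1}g$ are therefore at most $2/\epsilon$ in absolute value. Given $(a,g)$, this leaves $O_\epsilon(1)$ choices of $g'$ and $O_\epsilon(\ell^j)$ choices of $a'$, of total probability $O_\epsilon(T^{-j^2})$. Since $\epsilon$ is arbitrary, a block is $j(j-\gamma)$-spread.

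Next consider blocks of side 2. In dimension one, a random block meets a given one with probability $O(1/n)$, so it is 1-spread. In dimension two, it meets a given one with probability $O(n^{-2})$, and shares three points with it with probability $O(n^{-4})$. So it is 4-spread.

Now let $Q\subset\mathbb Z^r$ be a $c'$-spread digitally convex set of $2^r$ points, all of them vertices of its hull. Over each point of $Q$, place an independent copy of a $c''$-spread digitally convex set in further coordinates. The union is digitally convex, since a lattice point of its hull projects to a vertex of $Q$ and hence lies in the hull of one layer.

Consider two such unions, and let $\tau_x\le1$ be the proportion of overlap of their layers at $x\in Q\cap Q'$. Then
$$(c'+2^rc'')\,2^{-r}\sum_x\tau_x\le c'\,2^{-r}|Q\cap Q'|+c''\sum_x\tau_x .$$
By independence, the union is $(c'+2^rc'')$-spread.

If the layers are planar blocks of side 2, all points of the union are again vertices. By induction we obtain an $e_r$-spread set $Q$ in every dimension $r$. Finally take $r=d-j$, and use blocks of side $\ell$ as layers. ∎

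**Proof of Theorem 2(i).** Choose $j$, $\gamma\in(\beta,j)$ and $\eta>0$ so that $(1-\eta)\gamma>\beta$ and $c<(1-\eta)c'$, where $c'=e_{d-j}+2^{d-j}j(j-\gamma)$. The image contains $J=\lfloor n^\eta\rfloor$ disjoint cubes of side $n'=\lfloor n^{1-\eta}\rfloor$. As a prior, choose one of them uniformly and place in it the set of Lemma 5, with $n'$ in place of $n$. For large $n$, its size $k$ exceeds $n^\beta$.

Let $\mu=\theta/\sqrt k$, and let $\mathcal L$ be the likelihood ratio of this mixture to the null. We work under the mixture, with true object $\Omega$. Write $Z_I=\sum_{p\in I}Z(p)$. Integrating out the noise outside $\Omega$ gives
$$E\big[\mathcal L\mid\Omega,(Z(p))_{p\in\Omega}\big]=1-\frac1J+\frac YJ,\qquad Y=E_{\Omega'}\exp\Big(\frac{\mu^2|I|}2+\mu Z_I\Big).$$
Here $\Omega'$ is an independent object in the same cube, and $I=\Omega\cap\Omega'$.

Fix $0<\epsilon<\eta/c$. By Lemma 4(iv), applied in each block of $\Omega$, the sets $I$ have an $\epsilon k$-net of bounded cardinality. Let $S(I)$ be the member that approximates $I$. Then
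$$\mu\max_I|Z_{S(I)}|=O_P(\sqrt{\log n}),\qquad E\exp\{\mu(Z_I-Z_{S(I)})\}\le n^{c\epsilon}.$$
The spread property gives $E_{\Omega'}\exp(\mu^2|I|/2)\le n^{o(1)}$. By Markov's inequality, $Y/J\to0$ in probability.

Thus, for any $\delta>0$, the event $\mathcal E$ that the conditional expectation is at most $1+\delta$ has probability tending to 1. Since $E(1/\mathcal L)=1$,
$$E\big[1_{\mathcal E}(\mathcal L-2+1/\mathcal L)\big]\le\delta+o(1).$$
Hence $\mathcal L\to1$ in probability. The total variation distance $E(1-1/\mathcal L)_+$ tends to 0, so the minimax risk tends to 1. ∎

## 3. A Multiscale Approach via Enclosures

### 3.1. Multiscale detection

Let $\mathcal F_{n,k}$ be the class of digitally convex $\Omega\subset V_n$ with $k/2<|\Omega|\le k$. Suppose that, for every fixed $\epsilon>0$,
$$\mathcal F_{n,k}\text{ has an }\epsilon k\text{-net of size at most }n^{c_0+o(1)},\text{ uniformly in }k\ge n^\beta. \tag{3.1}$$
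Then the minimax risk tends to 0 for every $c>c_0$.

To see this, pool the nets over the $O(\log n)$ dyadic values of $k$ and intersect their members with $V_n$. Fix $c_0<c_1<c$. Reject $H_0$ if some nonempty member $S$ has
$$|S|^{-1/2}\sum_{p\in S}X(p)>\sqrt{2c_1\log n}.$$
The type-I error tends to 0 by the union bound. Under $H_a(\Omega)$, one of these statistics has unit variance and mean $(1-O(\epsilon))\theta$. So the type-II error also tends to 0 when $\epsilon$ is small.

### 3.2. Enclosures and the size of nets

We record partial knowledge of a convex set in a tree of lattice flats.

**Definition 6.** (enclosure) An *enclosure* is a finite rooted tree of lattice flats. Each node $A$ carries a compact convex *body* $B_A\subset A\cap[-n,n]^d$. A node is either a *leaf* or is *split*. A split node carries an integer functional $u_A$ that maps $A\cap\mathbb Z^d$ onto $\mathbb Z$. The tree *encloses* a polytope $P$ if

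1. the root contains $P$, and $\emptyset\ne P\cap A\subset B_A$ for every node $A$;
2. the children of a split node $A$ are exactly those flats $A\cap\{u_A=t\}$, $t\in\mathbb Z$, that meet $P$. There may be none.

Its *complexity* is the least integer bounding both the number of nodes and all the widths $w(u_A,B_A)$.

The leaves are disjoint, and their bodies cover $P\cap\mathbb Z^d$. Let $[A]\subset(\mathbb Z/2\mathbb Z)^d$ be the set of residues of the lattice points of $A$. With $\nu=4n+1$, we have
$$|[A]|=2^{\dim A},\qquad\sigma(B_A)\le\nu^{\dim A}.$$
The function $h(t)=\lceil t\rceil2^{-\lceil t\rceil}$ is nonincreasing for $t>0$. Given $k\ge1$, we define the *potential* $\Psi$ of an enclosure $\mathcal T$ by
$$G(v)=\int_k^{\max(v,k)}h\Big(\frac{\log x}{\log\nu}\Big)\frac{dx}x,\qquad \Psi(\mathcal T)=\sum_{z\in(\mathbb Z/2\mathbb Z)^d}\ \max_{\text{leaves }A:\ z\in[A]}G(\sigma(B_A)),$$
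where an empty maximum is zero. Each residue is counted once, however many leaves contain it. The reason is that two such leaves have a lattice flat midway between them, and convexity passes information through that flat.

**Theorem 7.** *For all $d$, $m$ and $\epsilon>0$ there is a constant $C$ with the following property. For all $n,k\ge1$ and every enclosure $\mathcal T$ of complexity at most $m$, the digitally convex sets with at most $k$ points whose hulls are enclosed by $\mathcal T$ have an $\epsilon k$-net of size at most $Ce^{(1+\epsilon)\Psi(\mathcal T)}$.*

The proof is in Appendix A.

**Proof of Theorem 2(ii).** Take the enclosure whose only node is $\mathbb R^d$, with body $[-n,n]^d$. For $k\ge n^\beta$, its potential is $2^dG(\nu^d)\le(\bar c_d(\beta)+o(1))\log n$. Since $\epsilon$ in Theorem 7 is arbitrary, (3.1) holds with $c_0=\bar c_d(\beta)$. ∎

## 4. The Exact Constant

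We now count the first two levels of the tree directly, and apply Theorem 7 only below them. Constants in this section may depend on $d$ and $\epsilon$, and $x\preceq y$ means $x\le n^{o(1)}y$.

All sublattices below are primitive, that is, lattices of lattice flats. By Schmidt (1968), $\mathbb Z^d$ has $O(D^d)$ of them with determinant at most $D$. A lattice $L$ of rank $j$ is *short* if it contains $j$ independent vectors of length $O(n)$. It then has $O(n^j/\det L)$ points in any ball of radius $O(n)$. Put
$$F(L)=\Big(1+\frac{n^j}{k\det L}\Big)^j .$$

### 4.1. Two lemmas

**Lemma 8.** *Consider the digitally convex sets with $O(k)$ points in $A\cap[-Cn,Cn]^d$, where $A$ is a lattice flat.*

(i) *Suppose that the lattice $L$ of $A$ is short. The sets that span $A$ and whose hulls have volume $O(k)$ have an $\epsilon k$-net of size $\preceq F(L)$.*

(ii) *Let $\pi$ be an affine map of $A\cap\mathbb Z^d$ onto $\mathbb Z^r$, $r\ge0$, whose fibers have a short lattice $L$ of rank $j\ge1$. Suppose that $j\le2$ or $k\ge n^{j-1}$. The sets with $\pi(\Omega)\subset[-C,C]^r$ have an $\epsilon k$-net of size $\preceq F(L)^{2^r}$.*

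**Proof.** (i) Let $j=\dim A$, fix a large $R$, and start from $B=A\cap[-Cn,Cn]^d$. While $\operatorname{vol}(B)>CR^jk$, Lemma 4(iii) places the hull in one of $CR^j$ cuts of $B$ with $\delta=C/R$. Each cut reduces the volume by a factor $R/C$. Iterating, we reach at most $C_RF(L)^{1+O(1/\log R)}$ bodies, each of volume at most $C_Rk$.

Blichfeldt's (1921) inequality states that a convex body $K$ whose lattice points span its $j$-dimensional flat has at most $j!\operatorname{vol}(K)+j$ of them. Applied to $B-B$, it gives $\sigma(B)\le C_Rk$ for each final body that contains one of our sets. The corresponding one-node enclosure has bounded potential, so Theorem 7 gives a net of bounded size in it. Since $R$ is arbitrary, (i) follows.

(ii) Split $A$ along the coordinates of $\pi$ in turn, and intersect each node with the cube and with $\pi^{-1}[-C,C]^r$. This gives boundedly many enclosures of bounded complexity. Their leaves have $\sigma=O(n^j/\det L)$, and their residues lie in $[A]$, which has $2^{j+r}$ elements. We have $h=j2^{-j}$ on $(j-1,j]$, and on all of $(0,j]$ if $j\le2$. Hence $\Psi\le2^r\log F(L)+O(1)$, and Theorem 7 applies. ∎

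**Lemma 9.** *Let $P\subset[-Cn,Cn]^d$ be a lattice polytope with $O(k)$ lattice points, spanning a flat $A$ of dimension at least 2. Then one of the following holds:*

(a) *$\operatorname{vol}(P)=O(k)$;*

(b) *$\operatorname{lw}(P)=1$;*

(c) *some affine map $\pi$ of $A\cap\mathbb Z^d$ onto $\mathbb Z^2$ has $\pi(P)\subset[-C,C]^2$.*

*Moreover, if an affine map $\pi$ of $A\cap\mathbb Z^d$ onto $\mathbb Z^r$ has $\pi(P)\subset[-C,C]^r$, then the lattice of its fibers is short.*

**Proof.** Suppose that (a) fails with a large constant and that (b) fails. By Lemma 4(i), $P$ is not wide. So there is an affine $u$, mapping $A\cap\mathbb Z^d$ onto $\mathbb Z$, with $u(P)=[0,w]$ and $2\le w<W_0$. Let $P_t=P\cap\{u=t\}$, and choose vertices $x_0\in P_0$ and $x_w\in P_w$.

Each $P_t$ is mapped into $P_1$ by a homothety centered at $x_0$ or $x_w$, with ratio at least $1/w$. Hence $\operatorname{vol}(P)\le w^d\operatorname{vol}(P_1)$, and $P_1$ is not wide either. Choose an integer affine $u'$ that maps the lattice points of $A\cap\{u=1\}$ onto $\mathbb Z$ and has width less than $W_0$ on $P_1$.

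After subtracting an integer and an integer multiple of $u$, we have $u'(x_0)=0$ and $|u'(x_w)|\le w$. The segment from $x_0$ to $x_w$ meets $P_1$, so $u'$ is bounded on $P_1$. By the homotheties it is bounded on $P$. Thus $\pi=(u,u')$ gives (c).

For the last claim, take $\dim A$ independent differences of vertices. Their images are bounded integer vectors that span $\mathbb R^r$. So $\dim A-r$ independent integer combinations of them, with bounded coefficients, lie in the kernel. ∎

### 4.2. Proof of Theorem 3

For $d\le2$ we have $c_d=\bar c_d$. So let $d\ge3$ and $k\ge n^\beta$, and put $j=d-2$ and $M_i=n^i/k$. The hypothesis ensures that $j\le2$ or $k\ge n^{j-1}$. We construct $O(\epsilon k)$-nets for $\mathcal F_{n,k}$.

A digitally convex set can be enlarged by at most $d$ points so as to span a flat $A$, within any convex region containing it whose lattice points span $A$. At each step, add a lattice point outside the affine hull for which the new convex hull has the fewest lattice points. This enlargement is harmless for nets. If $k\ge d/\epsilon$, it adds at most $\epsilon k$ to the error. Otherwise the sets have bounded size, and we include all subsets of the members of the net. We may therefore apply Lemma 9 with $A=\mathbb R^d$.

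**Case (a).** Lemma 8(i) gives a net of size $\preceq M_d^d$.

**Case (c).** Let $L$ be the lattice of the fibers and $D=\det L$. Since $\Omega$ lies in boundedly many fibers, $D\le CM_j$.

The orthogonal projection of $\mathbb Z^d$ along $L$ is a planar lattice of determinant $1/D$. The map $\pi$ is determined by a point and a basis of this lattice. All three vectors have length $O(n)$, because $\pi(P)$ contains a lattice triangle in $[-C,C]^2$. There are $O(n^2D)$ choices for the point, $O(n^2D)$ for the longer basis vector, and then $O(1)$ for the shorter one. By Lemma 8(ii), the total size is
$$\preceq\sum_{L:\,D\le CM_j}(n^2D)^2(M_j/D)^{4j}.$$
For $d\ge4$ we have $4j-2>d$, so this is $O(n^4M_j^{4j})$. For $d=3$ it is $O(n^4M_1^5)=O(M_3^3)$.

**Case (b).** The set lies in two adjacent hyperplanes with a short lattice $H$. Its determinant $U$ is at most $CM_{d-1}$. Given $H$, there are $O(nU)$ such pairs of hyperplanes.

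Consider one of the two layers. If it has at most $\epsilon k$ points, we approximate it by the empty set. Otherwise we enlarge it to span its hyperplane. By Lemma 9, either its volume is $O(k)$, or it lies in boundedly many consecutive fibers with a short lattice $L\subset H$ of rank $j$. In the second event $D=\det L\le CM_j$.

Consecutive fibers are at distance $U/D$. Since $H$ is short, $U\le CnD$ for every $L\subset H$ of rank $j$. The fibers can thus be placed in $O(nD/U)$ ways. By Lemma 8, the possible layers in a given hyperplane have a net of size
$$\preceq(M_{d-1}/U)^{d-1}+\sum_{L\subset H:\,D\le CM_j}\frac{nD}U\,(M_j/D)^{2j}. \tag{4.1}$$
For $d=3$ the first term alone suffices, by Lemma 8(ii) with $r=0$.

We must square (4.1), multiply by $nU$, and sum over $H$. As $2d-3\ge d$, the first term contributes
$$nM_{d-1}^{2d-2}\sum_HU^{3-2d}\preceq nM_{d-1}^{2d-2}.$$

For the second term, let $d\ge4$. The sublattices $L\subset H$ of rank $j$ correspond to primitive vectors $\pm v$ of the dual lattice of $H$, with $D=U|v|$. Let $D_H$ be their smallest determinant. By packing, $O(t^{d-1})$ of them have $D\le tD_H$. Since $2j-1\ge d-1$, the sum of $D^{1-2j}$ over the range in (4.1) is $\preceq D_H^{1-2j}$. The second term therefore contributes
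$$\preceq n^3M_j^{4j}\sum_LD^{2-4j}\sum_{H\supset L:\,U\le CnD}\frac1U .$$
The primitive normals of these $H$ have length $U$, and they lie in the planar lattice $L^\perp\cap\mathbb Z^d$ of determinant $D$. That lattice has $O(1+x^2/D)$ primitive vectors of length at most $x$, so the inner sum is $O(n)$. The outer sum converges, and the contribution is $\preceq n^4M_j^{4j}$.

Together, the three cases give a net of size
$$\preceq M_d^{\,d}+nM_{d-1}^{2(d-1)}+n^4M_{d-2}^{4(d-2)},$$
where the term involving $M_i$ arises only if $M_i\ge1/C$. For large $n$ this requires $i\ge\beta$. The exponent of that term is at most $e_{d-i}+2^{d-i}i(i-\beta)$. If $i>\beta$, this is one of the terms defining $c_d(\beta)$. If $i=\beta$, it is at most $d(d-\beta)$. So (3.1) holds with $c_0=c_d(\beta)$. ∎

### 4.3. Examples

The values for $\beta=0$ are as follows.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
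| undetectable for $c$ below | 1 | 4 | 9 | 20 | 41 | 84 |
| detectable for $c$ above | 1 | 4 | 9 | 20 | 57 | 120 |

For $d\le3$, (2.1) gives $c_d(\beta)=d(d-\beta)$. For $d=4$ it gives
$$c_4(\beta)=\max\{20-8\beta,\ 19-6\beta,\ 16-4\beta\}.$$
The maximum is attained by objects with four independent layers for $\beta<1/2$, by two layers for $1/2<\beta<3/2$, and by a single block for $\beta>3/2$.

For any $d\ge4$, the term $j=d-1$ in (2.1) exceeds $d(d-\beta)$ exactly when $\beta<d-2-1/(d-2)$. For the remaining $\beta$, the term $j=d-2$, if present, is at most $8\le d(d-\beta)$, and Theorem 3 applies. This proves the criterion stated in the Introduction.

## 5. Related Works and Applications

### 5.1. Related works

*Detection thresholds.* Arias-Castro, Donoho and Huo (2005) treat intervals, segments, rectangles, balls and ellipsoids. Arias-Castro, Candès and Durand (2011) treat nonparametric classes of clusters under regularity conditions. Scanning over nets, as in Section 3.1, comes from these papers. Thresholds that depend on the size of the object are studied by Chan and Walther (2013) for intervals and by Datta and Sen (2018) for rectangles. We know of no earlier threshold for all digital convex sets when $d\ge3$.

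*The plane.* Huo and Ni (2009) state the threshold $2\sqrt{\log n}$. For the full class in their definition, Theorems 2 and 3 show that it is $\sqrt{8\log n}$. Their value is the threshold for objects with at least $n$ pixels.

*Convex bodies.* Peres and Yang (2026) approximate the convex bodies of volume $v$ in the unit cube by $v^{-d}$ sets, up to logarithms, in order to find the largest convex hole among random points. With $v=n^{\beta-d}$, this corresponds to the term $d(d-\beta)$ of (2.1). Approximation in volume cannot give the other terms.

*Borrowed ideas.* Taking midpoints of congruent lattice points is the classical argument associated with Doignon (1973). Recursive splitting along directions of small lattice width is due to Lenstra (1983). Lemma 9 is close to the projection theorem of Nill and Ziegler (2011), and our layered objects are iterated Cayley polytopes. The weights $j2^{-j}$ were suggested by the proof of Chiarelli, Hatami and Saks (2020) that a Boolean function of degree $d$ depends on $O(2^d)$ variables. The use of spread measures in a planted model follows Mossel, Niles-Weed, Sun and Zadik (2022).

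### 5.2. Applications

*Objects of fixed contrast.* Let each pixel of the object have mean $\mu>0$, and let $c>2^{d+1}-d-2$. The test of Section 3.1 consistently detects every digitally convex object with at least $2c\mu^{-2}\log n$ pixels. Brunel (2014) conjectured a logarithmic separation rate for convex sets in higher dimensions. Our result gives the upper bound for the regular grid with Gaussian noise, with size measured in pixels.

*Empty polytopes.* A lattice polytope is *empty* if its only lattice points are its vertices. By parity, it has at most $2^d$ of them. For $\epsilon<2^{-d}$, our nets therefore list the empty polytopes in $V_n$ exactly. Together with the sets $Q$ in the proof of Lemma 5, this shows that their number lies between $n^{e_d-o(1)}$ and $n^{2^{d+1}-d-2+o(1)}$. For $d\le4$ it equals $n^{e_d+o(1)}$.

## 6. Conclusion and Discussion

Convexity alone permits detection at the $\sqrt{\log n}$ scale in every fixed dimension, by a scan over polynomially many windows chosen in advance. On a lattice, the constant under the square root has order $2^d$, whereas counting convex bodies suggests $d^2$.

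The exact constant remains open for $d\ge5$ and $\beta<d-3$. The first undecided case is whether the value for $d=5$ and $\beta=0$ is 41. Our results are asymptotic, and the constant in Theorem 7 is very large, so the scan is not a practical algorithm. We do not know whether the threshold can be reached in nearly linear time when $d\ge3$.

## Appendix A: Proof of Theorem 7

Call $P$ *admissible* if it is the hull of a digitally convex set with at most $k$ points. We refine the enclosure by a sequence of moves. A *move* assigns to an enclosure a finite list of enclosures, its *outcomes*. The list does not depend on $P$, and every admissible $P$ enclosed before the move must be enclosed by some outcome. Outcomes that enclose no admissible polytope are discarded. We write $K_A=P\cap A$.

Let $m$ now denote the complexity of the current enclosure. Take $\kappa$ and $R_0$ sufficiently large in terms of $d$, $m$ and $\epsilon$, and put
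$$R_{i+1}=R_i^\kappa,\qquad R_*=R_{m^2+m+1},\qquad W=W(m)=R_*^{d+3}.$$
Let $N$ be the largest value of $\sigma(B_A)$ over the leaves. We apply the first of the following rules that is applicable.

1. **Split.** If a leaf has $\operatorname{lw}(B_A)<W$, split it along a functional of width less than $W$. Its children receive the sections of $B_A$ as bodies. There are at most $2^{W+1}$ outcomes, according to which children are present. The potential does not increase.
2. **Stop.** If $N\le R_*^{d+2}k$, stop. Apply Lemma 4(iv) in each leaf of positive dimension, and keep the leaves that are points. This gives a net whose size is bounded in terms of $d$, $m$ and $\epsilon$. Its error is at most $CmN/W\le\epsilon k$.
3. **Shrink.** Otherwise, use the following lemma.

**Lemma 10.** *Suppose that every leaf has $\operatorname{lw}(B_A)\ge W$ and that $N>R_*^{d+2}k$. Then there is a move that only shrinks bodies of leaves, strictly reduces the sum of their sizes $\sigma(B_A)$, and has $t$ outcomes, where*
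$$\log t\le(1+\epsilon)\{\Psi(\mathcal T)-\Psi(\mathcal T')\}\quad\text{for every outcome }\mathcal T'.$$

**Proof.** *Step 1: separation of scales.* Two distinct leaves $A,A'$ *collide* if $[A]\cap[A']\ne\emptyset$. In that case $M=(A+A')/2$ is a lattice flat. Let $A''$ be the deepest node containing $M$, and write $B,B',B''$ for the three bodies. Convexity of $P$ gives
$$K_A+K_{A'}\subset2K_{A''}\subset2B''. \tag{A.1}$$
Let $\lambda(A,A')\in[0,\infty]$ be the infimum of those $\lambda$ for which $\lambda(B''-B'')$ contains both $B-B$ and $B'-B'$.

There are at most $m^2+m$ numbers of the form $\lambda(A,A')$ or $N/\sigma(B_A)$. So some interval $(R_i,R_{i+1}]$ with $i\le m^2+m$ contains none of them. Put $\rho=R_i$ and $R=R_{i+1}=\rho^\kappa$.

A leaf is *active* if $\sigma(B_A)\ge N/\rho$. The other leaves have $\sigma(B_A)<N/R$. A colliding pair of active leaves is *parallel* if $\lambda\le\rho$, and *tight* if $\lambda>R$.

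We write $x\lesssim y$ for $x\le\rho^Cy$, where $C$ depends on $d$ and $m$ but not on $\kappa$. Every chain of such inequalities below has length bounded in terms of $m$. A functional $u$ that is nonconstant on $A$ is *thin at $A$* if $w(u,K_A)\lesssim w(u,B_A)/R$. It is *located at $A$* if we have specified an interval of length $\lesssim w(u,B_A)/R$ that contains $u(K_A)$.

*Step 2: parallel pairs.* We claim that, for a parallel pair, $A''=M$ is an active leaf, the three flats are translates of one another, and
$$w(u,B)\lesssim w(u,B'')\lesssim w(u,B)\quad\text{for all }u, \tag{A.2}$$
and likewise for $B'$.

Suppose that $A''$ is split. If $u_{A''}$ were constant on $M$, its value would be an integer. Since $M$ meets $P$, a child of $A''$ would then contain $M$. So $u_{A''}$ is nonconstant on one of the two leaves, say $A$. This gives $W\le w(u_{A''},B)\le\rho m$, which is false. Hence $A''$ is a leaf.

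By Lemma 4(i), the subset $(B-B)/(2\rho)$ of $(B''-B'')/2$ has at least $N/(C\rho^{d+1})$ lattice points. This exceeds $N/R$, so $A''$ is active.

Suppose that $\dim A''>\dim A$. The wide set $(W_0/W)(B''-B'')$ then contains a lattice vector $v$ that is not parallel to $A$. Add $sv$, for integers $0\le s\le W/(2W_0)$, to the points just found. We get $\sigma(B'')\ge WN/(C\rho^{d+1})>N$, which is false. The same argument applies to $A'$. So the three flats are translates of one another, and $A''=M$.

Finally, $B-B\subset\rho(B''-B'')$, and the ratio of the larger volume to the smaller is $\lesssim1$ because both leaves are active. Lemma 4(ii) now gives (A.2).

By (A.1) and (A.2), a parallel pair has the following two properties.

- A functional that is thin at $A''$ is thin at $A$ and at $A'$.
- A functional that is located at $A''$ and at $A$ is located at $A'$.

*Step 3: tight pairs.* For each tight pair, fix a functional $u$ with
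$$R\,w(u,B'')<\max\{w(u,B),w(u,B')\}.$$
This choice depends only on the enclosure.

Suppose that for some tight pair the two widths on the right differ by a factor of at least $\rho$, say $w(u,B')\le w(u,B)/\rho$. By (A.1), $u(K_A)$ lies in the known interval $2u(B'')-u(B')$, whose length is at most $3w(u,B)/\rho$. Replace $B$ by a corresponding $(3/\rho)$-cut. By Lemma 4(i) and (ii), this reduces $\sigma(B)$. The move has a single outcome, so the lemma holds in this situation.

We may therefore assume that the two widths are within a factor $\rho$ for every tight pair. By (A.1), the functional of a tight pair is then thin at both leaves. Once it is located at one of them, it is located at the other.

*Step 4: choice of leaves.* Form a directed graph on the active leaves, with arrows from $A$ and from $A'$ to $A''$ for each parallel pair. Choose a strongly connected component $\mathcal S$ that no arrow leaves. It may consist of a single leaf. By Step 2, the members of $\mathcal S$ are translates of one flat, of some dimension $j\ge1$. Also, a functional that is thin at one member is thin at all of them.

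The residue sets $[A]$, $A\in\mathcal S$, are cosets of one subgroup. Let $q$ be the number of distinct cosets among them. For each coset, choose as its *representative* a member of $\mathcal S$ with that residue set at minimal Euclidean distance from the origin.

*Step 5: the outcomes.* An outcome is specified by the following data.

- **Case 1: no representative belongs to a tight pair.** Apply Lemma 4(iii) to the body of one member $A$ of $\mathcal S$. Some listed functional $u$ is thin at $A$. Otherwise $K_A$ would be wide and would contain at least $N/(C\rho R^d)>k$ lattice points. We specify $u$, in $CR^{j-1}$ ways. It is thin throughout $\mathcal S$, and we locate it at each representative, in $CR$ ways each.
- **Case 2: some representative belongs to a tight pair.** The functional $u$ of that pair is thin throughout $\mathcal S$, and it need not be specified. For each representative $A$, we specify a translate of $(B_A-B_A)/R$ that meets $K_A$, in $CR^j$ ways. This locates at $A$ every functional that is thin at $A$, including $u$.

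Since $j-1+q\le jq$, there are at most $(\rho R)^{jq}$ outcomes in either case.

*Step 6: propagation.* We show that the data locate some functional at every $A'\in\mathcal S$, and that in Case 1 this functional is $u$. We use induction on the distance of $A'$ from the origin. The statement holds for representatives. Otherwise, let $A$ be the representative with $[A]=[A']$.

If the pair $A,A'$ is tight, we are in Case 2. Its functional is thin at $A$, hence located at $A$, and hence located at $A'$ by Step 3.

If the pair is parallel, then $A''\in\mathcal S$. By strict convexity of the Euclidean norm, $A''=(A+A')/2$ is strictly closer to the origin than $A'$. So some functional is located at $A''$. This functional is also located at $A$: in Case 1 because it is $u$, and in Case 2 because it is thin at $A$. By Step 2 it is located at $A'$. This completes the induction.

Now let $A'\notin\mathcal S$ be an active leaf that collides with a representative $A$. The same two arguments apply, since for a parallel pair the arrow from $A$ still ends in $\mathcal S$.

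*Step 7: the potential.* Let $\mathcal Z$ be the union of the $q$ cosets, so that $|\mathcal Z|=q2^j$. We have located a functional at every active leaf whose residue set meets $\mathcal Z$. Replace the body of each such leaf by a corresponding cut, with $\delta=\rho^C/R$. These cuts are wide. By Lemma 4(i) and (ii), every leaf whose residue set meets $\mathcal Z$, active or not, now has size at most $\rho^{C_1}N/R$, where $C_1=C_1(d,m)$.

Before the move, each $z\in\mathcal Z$ belonged to a $j$-dimensional leaf of size at least $N/\rho$. Since $k\le N/R$ and $N/\rho\le\nu^j$, monotonicity of $h$ gives
$$\Psi(\mathcal T)-\Psi(\mathcal T')\ \ge\ q2^j\cdot j2^{-j}\log\frac{R}{\rho^{C_1+1}}\ =\ jq(\kappa-C_1-1)\log\rho .$$
On the other hand, $\log t\le jq(\kappa+1)\log\rho$. The lemma follows when $\kappa$ is large. ∎

**Proof of Theorem 7.** We first bound the number of splits along any sequence of moves. Record the complexity, together with the numbers of leaves of dimensions $d,d-1,\dots,0$. Shrinking changes none of these numbers. A split decreases the vector of leaf counts lexicographically, and it raises the complexity to at most $m+W(m)+1$.

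The possible sequences of records thus form a finitely branching tree with no infinite path. By König's lemma this tree is finite. Hence the number of splits, and all complexities that occur, are bounded in terms of $d$, $\epsilon$ and the initial complexity. Between splits, the integer $\sum\sigma(B_A)$ decreases, so every sequence of moves stops.

Now start from $\mathcal T$ and choose each outcome uniformly at random. Along any sequence, the splits contribute a factor of at least $1/C$ to its probability. The potential is nonnegative and never increases, so by Lemma 10 the shrinking moves contribute a factor of at least $e^{-(1+\epsilon)\Psi(\mathcal T)}$. There are therefore at most $Ce^{(1+\epsilon)\Psi(\mathcal T)}$ final enclosures.

Every admissible polytope enclosed by $\mathcal T$ is enclosed by one of them, and each of them supplies an $\epsilon k$-net of bounded size. The union of these nets is the required net. ∎

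## References

Arias-Castro, E., Candès, E. J. and Durand, A. (2011). Detection of an anomalous cluster in a network. *Ann. Statist.* **39**, 278-304.

Arias-Castro, E., Donoho, D. L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory* **51**, 2402-2425.

Blichfeldt, H. F. (1921). Notes on geometry of numbers. *Bull. Amer. Math. Soc.* **27**, 150-153.

Brunel, V.-E. (2014). Convex set detection. arXiv:1404.6224.

Chan, H. P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. *Statist. Sinica* **23**, 409-428.

Chiarelli, J., Hatami, P. and Saks, M. (2020). An asymptotically tight bound on the number of relevant variables in a bounded degree Boolean function. *Combinatorica* **40**, 237-244.

Datta, P. and Sen, B. (2018). Optimal inference with a multidimensional multiscale statistic. arXiv:1806.02194.

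Doignon, J.-P. (1973). Convexity in cristallographical lattices. *J. Geom.* **3**, 71-85.

Duke, W., Rudnick, Z. and Sarnak, P. (1993). Density of integer points on affine homogeneous varieties. *Duke Math. J.* **71**, 143-179.

Huo, X. and Ni, X. (2009). Detectability of convex-shaped objects in digital images, its fundamental limit and multiscale analysis. *Statist. Sinica* **19**, 1439-1462.

Kannan, R. and Lovász, L. (1988). Covering minima and lattice-point-free convex bodies. *Ann. of Math.* **128**, 577-602.

Lenstra, H. W. (1983). Integer programming with a fixed number of variables. *Math. Oper. Res.* **8**, 538-548.

Mossel, E., Niles-Weed, J., Sun, N. and Zadik, I. (2022). A second moment proof of the spread lemma. arXiv:2209.11347.

Nill, B. and Ziegler, G. M. (2011). Projecting lattice polytopes without interior lattice points. *Math. Oper. Res.* **36**, 462-467.

Peres, Y. and Yang, B. (2026). Maximal volume of convex bodies avoiding random points and lacunary dilates. arXiv:2610.09790.

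Schmidt, W. M. (1968). Asymptotic formulae for point lattices of bounded determinant and subspaces of bounded height. *Duke Math. J.* **35**, 327-339.
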